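# Sequential simulation of a non-Clifford controlled-phase gate costs more entanglement than parallel simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two distant parties can apply a joint unitary using local operations, classical communication and shared entanglement. They may receive many inputs at once, or they may have to return each output before the next input arrives. We show that these two tasks have different asymptotic entanglement costs for the two-qubit gate $e^{i\theta Z\otimes Z}$, whenever $\theta$ is not a multiple of $\pi/4$.

First, we determine the parallel cost exactly at every angle. The optimal protocol is built from the matrix geometric mean, and the converse is exponentially strong. Second, we define a convex optimization program that bounds from below the sequential cost of any finite-dimensional unitary, even under separable operations. For the gates above it exceeds the parallel cost, by at least 12% in the limit $\theta\to0$. If the inputs arrive in batches, the excess per batch grows at least logarithmically in the batch size. The formula extends to all fermionic Gaussian unitaries, and the separation to those with a non-Clifford angle.

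## 1 Introduction

Let $U$ be a unitary on a finite-dimensional system $AB$, where Alice holds $A$ and Bob holds $B$. They wish to simulate $n$ uses of $U$ by local operations and classical communication (LOCC), starting from $N$ shared ebits. There are two versions of this task.

- A *parallel* simulator is a single LOCC channel acting on all $n$ inputs and the ebits. Its error is its diamond distance from $U^{\otimes n}$.
- A *sequential* simulator consists of $n$ LOCC channels. The $i$-th one acts on the $i$-th input and on a finite-dimensional bipartite memory, and produces the $i$-th output. The memory initially holds the ebits. The error is the largest bias with which a tester, who may prepare each input from earlier outputs, can distinguish the simulator from $n$ uses of $U$.

The costs $E^{\mathrm{par}}(U)\le E^{\mathrm{seq}}(U)$ are the infima of the rates $N\ln 2/n$ for which the error vanishes as $n\to\infty$. These definitions go back to [BBCW13] and [Wil18] for point-to-point channels; see [GS21] for bipartite channels. The sequential cost is the relevant one for a distributed computation, where later gates act on the outputs of earlier ones.

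The basic example is $U_\theta=e^{i\theta Z\otimes Z}$, which equals the controlled-phase gate $\mathrm{diag}(1,1,1,e^{4i\theta})$ up to local unitaries. One ebit per gate always suffices [EJPP00]. Cirac, Dür, Kraus and Lewenstein [CDKL01] showed that about $5.98\,\theta$ ebits suffice on average for small $\theta$, and raised the question of the optimal asymptotic rate. Berry [Ber07] improved their constant, and deterministic single-use protocols are studied in [SG11, SS26]. Wakakuwa, Soeda and Murao [WSM19] showed that the parallel rate can depend on the number of rounds of communication. To our knowledge, the literature gives neither cost for $0<\theta<\pi/4$, and contains no example where the two LOCC costs differ. They agree for Clifford gates and for certain point-to-point channels; see [Wil18, Fan26, EC26].

For the discrimination of channels, the analogous comparison gives an equality. Fawzi and Fawzi [FF21] used a convex program built on the matrix geometric mean to prove that the amortized and regularized sandwiched Rényi divergences of order $\alpha>1$ coincide. Thus sequential strategies do not improve the strong converse exponent. We use the same two tools, geometric means and a quantity defined by convex optimization, to show that simulation behaves differently.

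**Contributions.** We say that $U$ is of *Ising type* if, up to local unitaries,
$$U=\prod_{j=1}^m e^{i\theta_jP_j},\qquad P_j=P_j^A\otimes P_j^B .$$
Here the $P_j^A,P_j^B$ are Hermitian unitaries and the $P_j$ commute. We also require the ordered products $P_T^A=\prod_{j\in T}P_j^A$, for $T\subseteq\{1,\dots,m\}$, to be pairwise trace-orthogonal, and likewise the $P_T^B$. Examples are $U_\theta^{\otimes m}$, the gates $e^{i(\theta_1X\otimes X+\theta_2Y\otimes Y)}$, and all fermionic Gaussian unitaries (Remark 3.5). With $c=|\sin2\theta|$, define
$$C(\theta)=\int_0^{\pi/2}\frac{c\,d\varphi}{1+\sqrt{1+c\cos\varphi}} ,$$
and for $0\le\theta\le\pi/4$,
$$L(\theta)=2\sin\theta\,\big(\operatorname{arsinh}1-\operatorname{arsinh}\tan\theta\big)-2\ln\cos\theta .$$

**Theorem 1.1.** *Let $U$ be of Ising type.*

*(a) $E^{\mathrm{par}}(U)=\sum_jC(\theta_j)$. At any smaller rate the fidelity decays exponentially in $n$, even under completely PPT-preserving operations.*

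*(b) $E^{\mathrm{seq}}(U)=E^{\mathrm{par}}(U)$ if every $\theta_j$ is a multiple of $\pi/4$. Otherwise $E^{\mathrm{seq}}(U)>E^{\mathrm{par}}(U)$.*

*(c) For $0<\theta<\pi/4$ we have $E^{\mathrm{seq}}(U_\theta)\ge L(\theta)$. Moreover, there is $\kappa_\theta>0$ such that for all $m\ge1$,*
$$E^{\mathrm{seq}}(U_\theta^{\otimes m})\ge mC(\theta)+\kappa_\theta\ln(m+1).$$

In ebits per gate, the theorem gives the following values.

| Gate | Parallel cost | Lower bound on sequential cost |
|---|---|---|
| $\theta\to0$ | $2.266\,\theta$ | $2.543\,\theta$ |
| controlled-$T$, $\theta=\pi/16$ | $0.411$ | $0.440$ |
| controlled-$S$, $\theta=\pi/8$ | $0.729$ | $0.756$ |
| CNOT, $\theta=\pi/4$ | $1$ | $1$ |

The proof is organized as follows.

- In Sections 2 and 3 we describe exchanges of fermionic modes by paths of $2\times2$ matrix functions, and obtain a protocol from the path $t\mapsto\Phi_0\#_t\Phi_1$. A converse by complex interpolation shows that its rate is optimal.
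- In Section 4 we define a convex program $E^\#$ and prove that $E^{\mathrm{seq}}(U)\ge E^\#(U)$ for *every* unitary $U$.
- In Section 5 we bound $E^\#$ from below and obtain (b) and (c).

**Remark 1.2 (Weaker requirements on the simulator).** Our lower bounds on $E^{\mathrm{seq}}$ also hold for separable operations. They only require that the *average* infidelity of a single round, on maximally entangled inputs, tends to zero. The gap is therefore not caused by an accumulation of errors.

### 1.1 Notation

Logarithms are natural. We write $\tau$ for the normalized trace, $\|X\|_2=\tau(X^*X)^{1/2}$, and $\operatorname{Re}X=(X+X^*)/2$. For an operator $X$ on $AB$, the vector $|X\rangle$ is obtained by applying $X$ to maximally entangled states of $AA'$ and $BB'$. It is bipartite across $AA':BB'$, and $\langle X|Y\rangle=\tau(X^*Y)$.

We write $H(M|D)$ for conditional entropy, $H(\phi)$ for the entanglement entropy of the normalization of a bipartite vector $\phi$, and $H(U)=H(|U\rangle)$. A channel is *separable* if it has Kraus operators that are tensor products across the cut. LOCC channels are separable, and separable channels are completely PPT-preserving.

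The unitary $e^{i\pi P_j/2}$ is local, and the sign of $P_j^A$ is arbitrary. We may therefore assume that $0<\theta_j\le\pi/4$ for all $j$.

## 2 Geometric means and chains of subspaces

For positive definite matrices, the weighted geometric mean is $X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2}$. By the Kubo–Ando theory [KA80], for each $t\in[0,1]$ there is a probability measure $\mu_t$ such that
$$X\#_tY=\int_0^1\big((1-x)X^{-1}+xY^{-1}\big)^{-1}d\mu_t(x).\tag{1}$$
We will apply this formula to holomorphic matrix functions. The correspondence between such functions and subspaces used below is familiar from electrical networks and composite materials [AD69, Mil02].

Let $R=\mathbb C^2$. A *frame* is a separable Hilbert space $\mathcal V\supset R$ with a self-adjoint unitary $S$ such that $SR\perp R$. A *configuration* is a closed subspace $K\subseteq R^\perp$. In Section 3, $R$ will purify the input and $K$ will be the space of modes held by Bob. For $u\in(-1,1)$, define a matrix $N_K(u)$ on $R$ by
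$$\langle x,N_K(u)x\rangle=\inf_{k\in K}\langle x+k,(I+uS)(x+k)\rangle.\tag{2}$$
It decreases as $K$ grows, from $N_{\{0\}}=I$ to $N_{R^\perp}=(1-u^2)I$. If $T$ is the compression of $S$ to $R\oplus K$, then $N_K(u)$ is a Schur complement of $I+uT$. Hence $N_K(u)^{-1}$ is the compression of $(I+uT)^{-1}$ to $R$.

A *chain* is a sequence $K_0,\dots,K_l$ of configurations in one frame such that, for each $i$, one of $K_{i-1},K_i$ contains the other. Its *length* is
$$\frac14\sum_{i=1}^l\int_{-1}^1\big|\ln\det N_{K_i}(u)-\ln\det N_{K_{i-1}}(u)\big|\,\frac{du}{u^2}.\tag{3}$$

We use the coordinate $w\in(-1,1)$ given by $u=2w/(1+w^2)$, so that
$$\sqrt{1-u^2}=\chi(w):=\frac{1-w^2}{1+w^2}.$$
We say that $K$ *realizes* the function $\Phi=N_K/\chi$. Let $\operatorname{dist}(\Phi,\Phi')$ be the infimum of the lengths of chains from a realization of $\Phi$ to a realization of $\Phi'$. The first lemma shows that chains can be concatenated, so that $\operatorname{dist}$ obeys the triangle inequality.

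**Lemma 2.1.** *Suppose that $N_K=N_{K'}$ for configurations in two frames. Then both frames embed in a common frame, in which $K$ and $K'$ are joined by a chain of length zero.*

*Proof.* Let $Y$ be the closed span of the spaces $T^jR$, $j\ge0$. Then $Y\ominus R\subseteq K$ has the same function $N_K$. This function determines the compressions of all the $T^j$ to $R$. Hence $T^jx\mapsto T'^jx$, for $x\in R$, defines a unitary $Y\to Y'$ intertwining $T$ and $T'$.

We have $S^2=I$, and $\langle y_1,Sy_2\rangle=\langle y_1,Ty_2\rangle$ on $Y$. So this unitary extends to a unitary from $\overline{Y+SY}$ to $\overline{Y'+S'Y'}$ intertwining $S$ and $S'$. Identify these two reducing subspaces and add their orthogonal complements as direct summands. The chain is $K\supseteq Y\ominus R\subseteq K'$. ∎

**Lemma 2.2.** *Let $\Psi$ be a $k\times k$ holomorphic function on the unit disc, Hermitian on $(-1,1)$, with $\operatorname{Re}\Psi>0$ and $\Psi(0)=I$. Then there are a separable space $\mathcal V\supset\mathbb C^k$, a self-adjoint unitary $S$ and a closed subspace $K\perp\mathbb C^k$ such that (2), with $x\in\mathbb C^k$, defines the matrix $\chi\Psi$.*

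*Proof.* The function $\Psi^{-1}$ also has positive real part. On $(-1,1)$ it equals its real part, so Herglotz's theorem gives a positive matrix measure $\mu$ of total mass $I$ with
$$\Psi(w)^{-1}=\int\frac{(1-w^2)\,d\mu(\vartheta)}{1-2w\cos\vartheta+w^2}=\chi(w)\int\frac{d\mu(\vartheta)}{1-u\cos\vartheta}.$$
By Naimark's theorem, $(\chi\Psi)^{-1}$ is the compression of $(I+uT)^{-1}$ for a Hermitian contraction $T$ on a space $\mathbb C^k\oplus K$. Take
$$S=\begin{pmatrix}T&\sqrt{I-T^2}\\ \sqrt{I-T^2}&-T\end{pmatrix}.\qquad∎$$

If the block of $\Psi$ on a subspace $R$ is $I+O(w^2)$, then expanding to first order in $u$ shows that $SR\perp R$.

Let $\mathcal P$ be the set of $2\times2$ functions $\Phi=I+O(w^2)$ that are holomorphic near the closed unit disc, Hermitian on $[-1,1]$, and satisfy $\operatorname{Re}\Phi>0$ on the closed disc. This set is convex and closed under inversion. By (1), it is closed under weighted geometric means.

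**Lemma 2.3.** *Let $\Phi,\Phi'\in\mathcal P$ satisfy $\Phi'\ge e^{-\delta}\Phi$ on $[-1,1]$, where $\delta\ge0$. Then*
$$\operatorname{dist}(\Phi,\Phi')\le\frac{e^\delta}4\int_{-1}^1\operatorname{tr}\big|\Phi^{-1/2}\Phi'\Phi^{-1/2}-I\big|\,\frac{du}{u^2}.$$

*Proof.* Write $v^\dagger(w)=v(\bar w)^*$ and $\Phi'-\Phi=w^2X$. On $[-1,1]$ we have $X=X_+-X_-$, where
$$X_\pm=\Phi^{1/2}\big(\Phi^{-1/2}X\Phi^{-1/2}\big)_\pm\Phi^{1/2}\ge0$$
are continuous. Given $\eta>0$, approximate $X_\pm^{1/2}$ by matrix polynomials $p_\pm$ so that $\|p_\pm p_\pm^\dagger-X_\pm\|_\infty\le\eta/2$ on $[-1,1]$. Put $Y=X-p_+p_+^\dagger+p_-p_-^\dagger$ and define the $2\times4$ functions
$$v_\pm=w\Big(p_\pm\ ,\ \frac{\eta I\pm Y}{2\sqrt\eta}\Big).$$
Then $\Phi'-\Phi=v_+v_+^\dagger-v_-v_-^\dagger$ exactly, and $v_\pm v_\pm^\dagger=w^2(X_\pm+O(\eta))$ on $[-1,1]$.

Let $\Phi^{(j)}=\Phi+\frac jn(\Phi'-\Phi)$ for $0\le j\le n$. If $n$ is large, then for all $j$ and $v=v_\pm$, Lemma 2.2 applies to
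$$\Psi=\begin{pmatrix}\Phi^{(j)}+vv^\dagger/n& v/\sqrt n\\ v^\dagger/\sqrt n& I_4\end{pmatrix}.$$
The resulting subspace $K$ realizes $\Phi^{(j)}+vv^\dagger/n$. The larger subspace $K\oplus\mathbb C^4$ realizes the Schur complement $\Phi^{(j)}$. Between them, $\ln\det$ changes by at most $\frac{e^\delta}n\operatorname{tr}(\Phi^{-1}vv^\dagger)$.

Since $\Phi^{(j)}+v_+v_+^\dagger/n=\Phi^{(j+1)}+v_-v_-^\dagger/n$, these steps concatenate to a chain from $\Phi$ to $\Phi'$. Sum their lengths and let $\eta\to0$, using $|w|\le|u|$. ∎

Fix an orthonormal basis $e_0,f_0$ of $R$, and put
$$e_1=\cos2\theta\,e_0-i\sin2\theta\,f_0,\qquad f_1=\cos2\theta\,f_0-i\sin2\theta\,e_0.$$

**Proposition 2.4.** *For every $\varepsilon>0$ there is a chain from $\mathbb CSe_0$ to $\mathbb CSe_1$, in a finite-dimensional frame, of length at most $2C(\theta)+\varepsilon$.*

*Proof.* The configuration $\mathbb CSe_i$ has $N=I-u^2e_ie_i^*$, so it realizes
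$$\Phi_i=\chi\,e_ie_i^*+\chi^{-1}f_if_i^*.$$
The matrix $\Phi_0^{-1}\Phi_1$ has determinant $1$ and trace $2+c^2(\chi^{-1}-\chi)^2$. Its eigenvalues are therefore $e^{\pm\ell(w)}$, where
$$\sinh\frac\ell2=\frac{cu^2}{2\sqrt{1-u^2}}.$$

For $0<\lambda<1$ the functions $\Phi_i^\lambda(w)=\Phi_i(\lambda w)$ belong to $\mathcal P$, and so does $\Phi_t^\lambda=\Phi_0^\lambda\#_t\Phi_1^\lambda$. The eigenvalues of $(\Phi_t^\lambda)^{-1}\Phi^\lambda_{t+1/n}$ are $e^{\pm\ell(\lambda w)/n}$. Apply Lemma 2.3 to these $n$ pieces and let $n\to\infty$. Since $\ell(\lambda w)\le\ell(w)$, we obtain
$$\operatorname{dist}(\Phi_0^\lambda,\Phi_1^\lambda)\le\frac14\int_{-1}^12\ell\,\frac{du}{u^2}=2C(\theta),$$
where the equality is Lemma A.1.

Next we join $\Phi_i$ to $\Phi_i^\lambda$. By Lemma 2.2, realize the scalar function $\chi(\lambda w)$ on $\mathbb Ce_i$ by a subspace $K'\subset\mathcal V'$. Similarly, realize $\chi(\lambda w)^{-1}$ on $\mathbb Cf_i$ by $K''\subset\mathcal V''$. In $\mathcal V'\oplus\mathcal V''$, the chain
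$$\mathcal V'\ominus\mathbb Ce_i\ \supseteq\ K'\ \subseteq\ K'\oplus K''$$
goes from $\Phi_i$ to $\Phi_i^\lambda$. Its length is $\frac12\int_{-1}^1\ln\frac{\chi(\lambda w)}{\chi(w)}\frac{du}{u^2}$, which tends to zero as $\lambda\to1$. Lemma 2.1 now gives a chain with the required endpoints and length less than $2C(\theta)+\varepsilon$.

It remains to reduce to finite dimension. As $S^2=I$, there are increasing finite-dimensional $S$-invariant spaces $\mathcal V_n\supset R$ such that $\bigcup_n(K_i\cap\mathcal V_n)$ is dense in $K_i$ for every $i$. Intersecting with $\mathcal V_n$ preserves the inclusions and the endpoints. By (2), $N_{K_i\cap\mathcal V_n}\to N_{K_i}$ pointwise. The lengths converge by dominated convergence, since $(1-u^2)I\le N\le I$. ∎

## 3 Parallel simulation

### 3.1 An optimal protocol

A *clean protocol* for $U$ consists of local isometries and finitely many quantum messages $M_1,\dots,M_l$, each made of qubits. It uses no prior entanglement, and it maps every input $\psi$ exactly to $U\psi$ tensored with a fixed product vector. Let $D_i$ denote everything the receiver holds before $M_i$ arrives.

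**Lemma 3.1.** *For any clean protocol, $E^{\mathrm{par}}(U)\le\sum_i\max_\rho H(M_i|D_i)$, where $\rho$ ranges over the input states.*

This is state merging [HOW07], in its universal form [BBJ13], applied to each message as in [Tou15]. Appendix A contains a proof.

**Proposition 3.2.** *If $U$ is of Ising type, then $E^{\mathrm{par}}(U)\le\sum_jC(\theta_j)$.*

*Proof.* The parties can apply $e^{i\theta P_j}$ by writing the eigenvalues of $P_j^A$ and $P_j^B$ into fresh qubits, applying $U_\theta$, and uncomputing. It therefore suffices to prove $E^{\mathrm{par}}(U_\theta^{\otimes2})\le2C(\theta)$.

*Step 1: a chain is a protocol.* Take the chain of Proposition 2.4 and write $R^\perp=\mathcal W\oplus SR$. The space $\mathcal W$ is $S$-invariant. Let $\Lambda(\cdot)$ denote the exterior algebra. In configuration $K$, Alice holds $\Lambda(R^\perp\ominus K)$ and Bob holds $\Lambda(K)$. The wedge product identifies their joint space with $\Lambda(R^\perp)$. For $K\subseteq K'$ we have
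$$\Lambda(R^\perp)\cong\Lambda(R^\perp\ominus K')\otimes\Lambda(K'\ominus K)\otimes\Lambda(K),$$
so passing between $K$ and $K'$ means sending the middle factor.

The input qubits are $\Lambda(\mathbb CSf_0)$ and $\Lambda(\mathbb CSe_0)$. The output qubits are $\Lambda(\mathbb CSf_1)$ and $\Lambda(\mathbb CSe_1)$. At the start, Alice prepares the Slater determinant $\Omega\in\Lambda(\mathcal W)$ that fills the $+1$ eigenspace of $S$ on $\mathcal W$. At the end she holds $\Omega$ again and undoes its preparation. The effect on the input is the change of basis from $(f_0,e_0)$ to $(f_1,e_1)$. We thus have a clean protocol for
$$W=e^{i\theta(X\otimes X+Y\otimes Y)}.$$
Let $h_i(\rho)$ denote its conditional entropies $H(M_i|D_i)$.

*Step 2: the maximally mixed input.* For $\rho=I/4$, the state on $\Lambda(R^\perp)$ is the marginal of the Slater determinant of the projection $(I+S)/2$ on $\mathcal V$. By the standard formula for quasi-free states [DFP08], the modes in a subspace $Y$ have entropy
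$$H(Y)=\operatorname{tr}h\big((I+S_Y)/2\big)=H(Y^\perp).$$
Here $h$ is the binary entropy and $S_Y$ is the compression of $S$ to $Y$. Comparing power series gives
$$h\Big(\frac{1+x}2\Big)=\ln2+\frac12\int_0^1\ln(1-u^2x^2)\,\frac{du}{u^2}.$$
Put $H_\pm(K)=H(R\oplus K)\pm H(K)$. The determinant formula for Schur complements yields
$$H_-(K)=2\ln2+\frac12\int_{-1}^1\ln\det N_K(u)\,\frac{du}{u^2}.$$

For a message to Bob, $h_i(I/4)$ is the increment of $H(K)$. For a message to Alice, it is the increment of $H(R\oplus K)$. In both cases,
$$h_i(I/4)=\tfrac12\big(H_+(K_i)-H_+(K_{i-1})\big)+\tfrac12\big|H_-(K_i)-H_-(K_{i-1})\big|.$$
Since $H_+=2\ln2$ at both endpoints, $\sum_ih_i(I/4)$ equals the length (3).

*Step 3: other inputs.* Suppose that $\rho$ has the same one-particle density matrix as $I/4$. Let $\rho_Y$ and $\sigma_Y$ be the marginals on $\Lambda(Y)$ arising from the inputs $\rho$ and $I/4$. Then $\rho_Y\le4\sigma_Y$. On its support, $\ln\sigma_Y$ is a constant plus a one-particle observable. Hence the entropy of $\rho_Y$ is $H(Y)-D(\rho_Y\|\sigma_Y)$, and monotonicity of the relative entropy gives
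$$h_i(\rho)\le h_i(I/4).\tag{4}$$

*Step 4: a protocol for $U_\theta^{\otimes2}$.* Alice prepares two Bell pairs and sends half of each to Bob. The first serves as a coherent shared coin. The second, on qubits $ab$, has $X\otimes X=Y\otimes Y=1$.

Let $s_1,s_2$ and $t_1,t_2$ be the $Z$ eigenvalues of Alice's and Bob's inputs. Using locally controlled Pauli operators, they turn $ab$ into the Bell state with $X\otimes X=s_1t_1$ and $Y\otimes Y=s_2t_2$. Applying $W$ then produces the desired phase $e^{i\theta(s_1t_1+s_2t_2)}$.

If the coin is $0$, they apply $W$ by the protocol of Step 1. If it is $1$, they run the complex conjugate protocol between two applications of $Z_a$, which also gives $Z_a\overline WZ_a=W$. Finally they undo the Pauli operators, and Bob returns his halves of the two pairs.

The first and last messages contribute $2\ln2$ and $-2\ln2$. For any input, the marginal $\rho$ of $ab$ before $W$ is Bell-diagonal, and hence real. Discard Alice's and Bob's input registers from the conditioning. By strong subadditivity and concavity, each remaining message then has conditional entropy at most
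$$\tfrac12h_i(\rho)+\tfrac12h_i(Z_a\rho Z_a)\le h_i\big(\tfrac12\rho+\tfrac12Z_a\rho Z_a\big).$$
The last state is diagonal with maximally mixed marginals, so (4) applies. Lemma 3.1 gives $E^{\mathrm{par}}(U_\theta^{\otimes2})\le2C(\theta)+\varepsilon$. ∎

### 3.2 Strong converse

The converse is an instance of complex interpolation [Cal64]. It rests on the following pair of functions, which we construct in Appendix A.

**Lemma 3.3.** *For $0<\theta\le\pi/4$ there are functions $a,b$, holomorphic near the strip $|\operatorname{Re}z|\le1$ and bounded on it, such that:*

*(i) $a\pm b=e^{\mp i\theta}(1\mp i\gamma z)+O(z^2)$ for a real $\gamma$, which is positive if $\theta<\pi/4$;*

*(ii) $|a+b|+|a-b|=2$ on the line $\operatorname{Re}z=0$;*

*(iii) $|a|=|b|=e^{-C(\theta)/2}$ on the line $\operatorname{Re}z=1$;*

*(iv) if $\theta<\pi/4$ and $\lambda\in[0,1]$, the function $\Theta_\lambda(t)=(1-\lambda)\arg a(1+it)+\lambda\arg b(1+it)$ has a periodic, nonconstant derivative.*

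For $U$ of Ising type, put $E=\sum_jC(\theta_j)$ and $P_T=P_T^A\otimes P_T^B$, and define
$$Q(z)=\prod_j\big(a_j(z)I+b_j(z)P_j\big)=\sum_TQ_T(z)P_T .$$
Under $\tau$, the $P_j$ are independent uniform signs. Thus Lemma 3.3 gives
$$Q(0)=U^*,\qquad\tau|Q(it)|=1,\qquad|Q_T(1+it)|=e^{-E/2},\qquad\|Q(z)\|_2=1+O(|z|^2).\tag{5}$$

**Proposition 3.4.** *Suppose that a completely PPT-preserving channel acts on $n$ inputs and $N$ ebits, with $N\ln2\le nr$ and $r<E$. Then the Choi state $J$ of the simulated channel satisfies $\langle U^{\otimes n}|J|U^{\otimes n}\rangle\le e^{-\Omega(n)}$.*

*Proof.* Take a linear combination $F$ of the Kraus operators of the simulated channel, with a unit vector of coefficients, such that $|\langle U^{\otimes n}|F\rangle|^2$ equals this fidelity. Then $\|F\|_\infty\le1$ and $|F\rangle\langle F|\le J$.

The partial transpose of $J$ has trace norm at most $2^N$. Let $T$ now range over subsets of all $nm$ indices. If $Y=\sum_Ty_TP_T$ with $|y_T|=1$, then all nonzero Schmidt coefficients of $|Y\rangle$ equal $1$. So the partial transpose of $|Y\rangle\langle Y|$ has operator norm $1$, and $\langle Y|J|Y\rangle\le2^N$. Consequently,
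$$\sum_T|\tau(FP_T)|\le e^{nr/2}.$$

Let $f(z)=\tau(FQ(z)^{\otimes n})$. By (5) and the three-lines theorem,
$$\ln|f(z)|\le-\tfrac n2(E-r)\operatorname{Re}z\qquad(0\le\operatorname{Re}z\le1).$$
By Cauchy–Schwarz, we also have $\ln|f(z)|\le O(n|z|^2)$ in a neighbourhood of $0$. Use the first bound on the right half of the circle $|z|=s$, and the second on its left half. Subharmonicity gives
$$\ln|f(0)|\le-\frac{n(E-r)s}{2\pi}+O(ns^2).$$
A small fixed $s>0$ completes the proof. ∎

Propositions 3.2 and 3.4 prove Theorem 1.1(a).

**Remark 3.5 (Free fermions).** Cut a chain of qubits into two intervals, and let $U$ act on the Jordan–Wigner Majorana operators by an orthogonal matrix $O$. Block-diagonal orthogonal matrices are implemented by local unitaries. By the cosine–sine decomposition, $U$ is therefore locally equivalent to $\prod_je^{\theta_j\gamma_j^A\gamma_j^B}$, with distinct Majorana operators $\gamma_j^A,\gamma_j^B$. This is of Ising type, and the numbers $|\sin2\theta_j|$ are the singular values of the off-diagonal block of $O$.

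## 4 A convex program for sequential simulation

In this section $U$ is an arbitrary bipartite unitary. Call a function $F$ *elementary* if it is a finite sum
$$F(z)=\sum_le^{\omega_l(1-z)}X_l,\qquad\sum_l\|X_l\|_2\le1,\qquad\sup_{t\in\mathbb R}\|F(it)\|_\infty\le1,\tag{6}$$
where the $\omega_l$ are real and the $X_l$ are product operators on $AB$. The three-lines theorem gives $\|F(z)\|_2\le1$ on the strip $0<\operatorname{Re}z<1$. Let $\mathcal F$ be the closure of the elementary functions under locally uniform convergence on this strip. It is convex, and it is compact by Montel's theorem. Define
$$E^\#(U)=\min_{F\in\mathcal F}\ \sup_{0<s<1}\ \frac{2(1-s)}s\big(1-\operatorname{Re}\langle U|F(s)\rangle\big).\tag{7}$$
The objective is convex and lower semicontinuous, so the minimum is attained.

Harnack's inequality in the disc $|z-\frac12|<\frac12$ gives the following fact. If $h\ge0$ is harmonic on the strip, then
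$$s\mapsto\frac{1-s}s\,h(s)\quad\text{is nonincreasing on }(0,1).\tag{8}$$
In particular, the supremum in (7) is the limit as $s\downarrow0$.

The important feature of (6) is that it bounds the sum of the norms of the individual terms. This is stronger than a pointwise bound on the line $\operatorname{Re}z=1$, and the separation will come from this difference.

**Theorem 4.1.** *Consider sequential simulators made of separable channels, whose rates $N\ln2/n$ tend to $r$. Suppose that, when every input is $|I\rangle$, the infidelity of the $i$-th output with $|U\rangle$, averaged over $i$, tends to zero. Then $r\ge E^\#(U)$. In particular, $E^{\mathrm{seq}}(U)\ge E^\#(U)$.*

We first treat a single round. Write the Schmidt decomposition of a bipartite vector as $y=\|y\|\sum_j\sqrt{\mu_j}\,e_j\otimes f_j$, and set
$$y^{[z]}=\|y\|\sum_j\mu_j^{(1-\bar z)/2}\,e_j\otimes f_j,\qquad 0^{[z]}=0 .$$
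This operation respects tensor products.

**Lemma 4.2.** *Let $V_k$ be finitely many product operators acting on $AB$ and a bipartite memory, with $\sum_kV_k^*V_k=I$. Let $\phi$ be a unit vector of the memory, and put*
$$v_k=V_k(|I\rangle\otimes\phi),\qquad1-\varepsilon=\sum_k\|\langle U|v_k\|^2,\qquad\Delta=H(\phi)-\sum_k\|v_k\|^2H(v_k).$$
*Then $\Delta\ge0$. If $\varepsilon<1$, there is an elementary $F$ such that for every $s\in(0,1)$,*
$$\operatorname{Re}\big\langle\,|U\rangle^{[s]},|F(s)\rangle\big\rangle\ge1-\frac{s\Delta}{2(1-s)}-\eta_s(\varepsilon).$$
*Here $\eta_s(\varepsilon)\to0$ as $\varepsilon\to0$, and $\eta_s$ depends neither on the $V_k$ nor on the memory.*

*Proof.* Write $\phi=\sum_i\sqrt{\lambda_i}\,|ii\rangle$ and $\phi(z)=\sum_i\lambda_i^{(1+z)/2}|ii\rangle$. For any family $y=(y_k)$ of total norm one, define
$$G_y(z)=\sum_k\big\langle y_k^{[z]},V_k(|I\rangle\otimes\phi(z))\big\rangle.$$
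On the line $\operatorname{Re}z=0$, Cauchy–Schwarz gives $|G_y|\le1$. On the line $\operatorname{Re}z=1$, the nonzero Schmidt coefficients of $y_k^{[z]}$ all equal $\|y_k\|$, while each $V_k(|I\rangle\otimes|ii\rangle)$ is a product vector. There we have
$$|G_y|\le\sum_i\lambda_i\sum_k\|y_k\|\,\|V_k(|I\rangle\otimes|ii\rangle)\|\le1.\tag{9}$$
Thus $|G_y|\le1$ on the whole strip.

For $y=v$ we have $G_v(0)=1$. Using $\sum_kV_k^*V_k=I$, we also find $G_v'(0)=-\Delta/2$. It follows that $\Delta\ge0$, and (8) gives
$$\operatorname{Re}G_v(s)\ge1-\frac{s\Delta}{2(1-s)}.\tag{10}$$

Now let $\phi_k=\langle U|v_k/\sqrt{1-\varepsilon}$ and $y_k=|U\rangle\otimes\phi_k$, so that $\|y-v\|^2\le2\varepsilon$. We claim that for $|t|\le1$, the map $x\mapsto x^{[it]}$ is Lipschitz with an absolute constant. It applies the Lipschitz function $\sigma\mapsto\sigma|\sigma|^{it}$ to the singular values of $x$, viewed as a matrix, and then applies the Lipschitz map $x\mapsto\|x\|^{-it}x$. For the first operation, use the inequality $\|f(X)-f(Y)\|_2\le\operatorname{Lip}(f)\|X-Y\|_2$, valid for Hermitian $X,Y$, on Hermitian dilations.

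It follows that $|G_y-G_v|=O(\sqrt\varepsilon)$ on the segment $[-i,i]$, while $|G_y-G_v|\le2$ on the strip. By the two-constants theorem, $|G_y(s)-G_v(s)|\le\eta_s(\varepsilon)$ for a function $\eta_s$ as in the statement.

Finally, $G_y(z)=\langle\,|U\rangle^{[z]},|F(z)\rangle\rangle$, where
$$F(z)=\sum_k\big(I\otimes\langle\phi_k^{[z]}|\big)\,V_k\,\big(I\otimes|\phi(z)\rangle\big).$$
The operator $F(it)$ is a compression of an isometry, so it is a contraction. Expand $F$ in the Schmidt vectors $|ii\rangle$ of $\phi$ and $e_{kj}\otimes f_{kj}$ of $\phi_k$. This gives a sum of the form (6), with the product operators
$$X_{kji}=\lambda_i\|\phi_k\|\,\langle e_{kj}\otimes f_{kj}|V_k|ii\rangle.$$
Since $V_k(|I\rangle\otimes|ii\rangle)$ is a product vector, Cauchy–Schwarz gives
$$\sum_j\|X_{kji}\|_2\le\lambda_i\|\phi_k\|\,\|V_k(|I\rangle\otimes|ii\rangle)\|.$$
Summing over $k$ and $i$ as in (9) shows that $F$ is elementary. ∎

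*Proof of Theorem 4.1.* Feed $|I\rangle$ into each round and condition on the sequence of product Kraus operators. Count earlier outputs and their reference systems as part of the memory. Every history then leaves a pure bipartite state, and Lemma 4.2 applies to the next round. We average its parameters $\varepsilon$ and $\Delta$ over a uniformly random round and a random history.

The average of $\varepsilon$ tends to zero by assumption. The average of $\Delta$ telescopes to $(N\ln2-H_{\rm f})/n$, where $H_{\rm f}$ is the expected entanglement of the final pure state. The entanglement of a pure state is at least the coherent information between any two subsystems on opposite sides of the cut. By concavity, strong subadditivity and continuity of the conditional entropy,
$$H_{\rm f}\ge-\sum_iH(A_iA_i'|B_iB_i')\ge n\big(H(U)-o(1)\big).$$

Let $\bar\varepsilon\to0$ be positive upper bounds for the averages of $\varepsilon$. In each simulator, choose a round and a history for which $\Delta+\varepsilon/\sqrt{\bar\varepsilon}$ is at most its average. Since $\Delta\ge0$, these choices satisfy $\varepsilon\to0$ and $\limsup\Delta\le r-H(U)$. By compactness, there is $F\in\mathcal F$ with
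$$\operatorname{Re}\big\langle\,|U\rangle^{[s]},|F(s)\rangle\big\rangle\ge1-\frac{s\,(r-H(U))}{2(1-s)}\qquad(0<s<1).$$

Since $\|F(s)\|_2\le1$, this implies $F(s)\to U$ as $s\downarrow0$. The derivative of $|U\rangle^{[s]}$ at $s=0$ has inner product $H(U)/2$ with $|U\rangle$. Hence $\operatorname{Re}\langle U|F(s)\rangle\ge1-sr/2-o(s)$, and $E^\#(U)\le r$. ∎

## 5 Applications

Throughout this section, $F$ denotes a minimizer of (7). Its value is finite, by Theorem 4.1 and teleportation. Thus, as $s\downarrow0$,
$$F(s)\to U,\qquad\operatorname{Re}\langle U|F(s)\rangle=1-\tfrac s2E^\#(U)+o(s).\tag{11}$$
For a gate of Ising type and a product operator $X$, the Cauchy–Schwarz and Bessel inequalities give $\sum_T|\tau(XP_T)|\le\|X\|_2$. Every elementary function therefore satisfies
$$\sum_{l,T}|\tau(X_lP_T)|\le1.\tag{12}$$

### 5.1 An explicit lower bound

**Proposition 5.1.** *For $0<\theta<\pi/4$, we have $E^\#(U_\theta)\ge L(\theta)$.*

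*Proof.* Let $P=Z\otimes Z$ and $d=\operatorname{arsinh}1-\operatorname{arsinh}\tan\theta>0$. Put
$$\beta(z)=\frac{\sinh dz+\sin\theta\cosh dz}{\cos\theta}=\beta_+e^{dz}-\beta_-e^{-dz}.$$
Then $\beta_+>\beta_->0$ and $\beta(1)=1$. For $\tilde F\in\mathcal F$, define
$$g(z)=(\cos\theta)^{1-z}\,\tau\big(\tilde F(z)(I-i\beta(z)P)\big).$$
We claim that $|g(s)|\le1$ for $0<s<1$. It suffices to prove this for elementary $\tilde F$.

A direct calculation gives $\cos\theta\,|1\mp i\beta(it)|=1\pm\cos\theta\sin dt$, so $|g(it)|\le1$. Consider the kernel
$$k(t)=\frac s\pi\Big(\frac1{s^2+t^2}-\frac1{1+t^2}\Big)\ge0,\qquad\int k=1-s,$$
and the functional $\mathcal Df=f(s)-\int f(it)k(t)\,dt$. On exponentials it takes the values
$$\psi(\omega):=\mathcal D(e^{-\omega z})=e^{-s\omega}-e^{-s|\omega|}+se^{-|\omega|}.$$

The function $\psi$ is positive and decreasing. The function $\varrho(\omega)=e^\omega\psi(\omega)$ equals $s$ for $\omega\ge0$, and it is nondecreasing. Indeed, at $\omega=-x<0$ its derivative is
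$$e^{-x}\big(2se^{-x}+(1-s)e^{sx}-(1+s)e^{-sx}\big),$$
which is nonnegative by convexity of the exponential. Hence $\mathcal D(e^{\omega(1-z)})=\varrho(\omega)\in[0,s]$. Moreover,
$$\mathcal D\big(\beta(z)e^{\omega(1-z)}\big)=e^\omega\big(\beta_+\psi(\omega-d)-\beta_-\psi(\omega+d)\big)=\beta_+e^d\varrho(\omega-d)-\beta_-e^{-d}\varrho(\omega+d).$$
The middle expression is nonnegative, and the last is at most $\beta(1)\varrho(\omega-d)\le s$.

The factor $(\cos\theta)^{1-z}$ only shifts the exponents $\omega_l$. So (12) gives $|\mathcal Dg|\le s$, and $|g(s)|\le s+(1-s)=1$, as claimed.

Now take $\tilde F=F$. By (11) and $\tau(U_\theta P)=i\sin\theta$,
$$\operatorname{Re}g(s)=1+s\big(d\sin\theta-\ln\cos\theta-\tfrac12E^\#(U_\theta)\big)+o(s).$$
The coefficient of $s$ cannot be positive, which is the stated bound. ∎

As $\theta\to0$, we have $C(\theta)\sim\pi\theta/2$ and $L(\theta)\sim2\theta\ln(1+\sqrt2)$. The ratio $L/C$ tends to $\frac4\pi\ln(1+\sqrt2)=1.122\ldots$

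### 5.2 Separation at every non-Clifford angle

Let $U$ be of Ising type, with $E$ and $Q$ as in (5). Define
$$g(z)=e^{Ez/2}\,\tau\big(F(z)Q(z)\big),\qquad\Gamma=E^\#(U)-E.$$
For an elementary function in place of $F$, (5) and (12) give $|g|\le1$ on both boundary lines. Passing to the limit, $|g|\le1$ on the strip.

By Lemma 3.3(i), $Q(s)=U^*(I-is\sum_j\gamma_jP_j)+O(s^2)$. Since $\tau(P_j)=0$, (11) gives $1-\operatorname{Re}g(s)=s\Gamma/2+o(s)$. Thus $\Gamma\ge0$, and by (8),
$$1-\operatorname{Re}g(s)\le\frac{s\,\Gamma}{2(1-s)}\qquad(0<s<1).\tag{13}$$

**Proposition 5.2.** *If some $\theta_j$ lies in $(0,\pi/4)$, then $\Gamma>0$.*

*Proof.* Suppose that $\Gamma=0$. By (13) and the maximum principle, $g\equiv1$. We show that this determines the coefficients $F_T=\tau(FP_T)$, and that they violate the operator norm constraint.

Write $g=\sum_Tg_T$, where $g_T=e^{Ez/2}F_TQ_T$. For an elementary function, $|g_T|\le1$ on the line $\operatorname{Re}z=0$. On the line $\operatorname{Re}z=1$, we have $|g_T|\le\nu_T:=\sum_l|\tau(X_lP_T)|$. Apply the three-lines theorem and pass to a subsequence. For $F$ we obtain numbers $\nu_T\ge0$ with
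$$|g_T(z)|\le\nu_T^{\operatorname{Re}z},\qquad\sum_T\nu_T\le1.$$
Because $\sum_Tg_T=1$, each $g_T$ tends uniformly to $\nu_T$ as $\operatorname{Re}z\to1$. By reflection, each $g_T$ is constant. Letting $z=s\downarrow0$ identifies the constant as $\tau(UP_T)Q_T(0)=|Q_T(0)|^2$. Near $z=0$, therefore,
$$\sum_TF_T(z)P_T=e^{-Ez/2}\prod_j(p_jI+q_jP_j),\qquad p_j=\frac{\cos^2\theta_j}{a_j},\quad q_j=\frac{\sin^2\theta_j}{b_j}.$$

The left side has operator norm at most $1$ on the strip. For elementary functions, this holds on $\operatorname{Re}z=0$ because it is a conditional expectation of a contraction, and on $\operatorname{Re}z=1$ by (12). By continuity, at $z=it$ with $t$ small,
$$\prod_j\max_\pm|p_j\pm q_j|\le1.$$

On the other hand, $\frac12\sum_\pm(p_j\pm q_j)(a_j\pm b_j)=1$. By Lemma 3.3(ii), each factor in the product is at least $1$. As $a_j\pm b_j\ne0$, equality requires $|p_j+q_j|=|p_j-q_j|$. Then $q_j/p_j$ is imaginary, so $b_j/a_j$ is imaginary, and $|a_j+b_j|=|a_j-b_j|$. But Lemma 3.3(i) gives $|a_j\pm b_j|=1\pm\gamma_jt+O(t^2)$, and $\gamma_j>0$ for some $j$. This is a contradiction. ∎

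If all the angles equal $\pi/4$, each factor can be applied exactly with one ebit [EJPP00], and $C(\pi/4)=\ln2$. Together with Theorem 4.1, this proves Theorem 1.1(b).

### 5.3 Inputs arriving in batches

**Proposition 5.3.** *For $0<\theta<\pi/4$, there is $\kappa_\theta>0$ such that $E^\#(U_\theta^{\otimes m})\ge mC(\theta)+\kappa_\theta\ln(m+1)$ for all $m\ge1$.*

*Proof.* Keep the notation of Section 5.2, with $U=U_\theta^{\otimes m}$. Put
$$s=\frac1{6\Gamma+6},\qquad\bar g(z)=\frac1s\int_{-s/2}^{s/2}g(z+it)\,dt.$$
By (13), $1-\operatorname{Re}g(s)\le1/6$. Harnack's inequality in the disc of radius $s$ about $s$ gives $1-\operatorname{Re}g(s+it)\le1/2$ for $|t|\le s/2$. Hence $|\bar g(s)|\ge1/2$.

For an elementary function, $g(1+it)$ is a linear combination of functions $\exp(im\Theta_{|T|/m}(t)+i\omega t)$ with $\omega$ real. By (12), the moduli of its coefficients sum to at most $1$.

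By Lemma 3.3(iv) and analyticity, at each point $(\lambda,t)$ some derivative of $\Theta_\lambda$ of order at least two is nonzero. Periodicity and compactness give a uniform bound on this order and a uniform lower bound on the derivative. Recall van der Corput's lemma [Ste93, Ch. VIII]: if $|\Theta^{(j)}|\ge\delta$ on an interval, with $j\ge2$, then the integral of $e^{im\Theta}$ over it is $O_j((m\delta)^{-1/j})$. Linear terms in the phase do not affect this estimate. Splitting the interval into boundedly many pieces, we obtain constants $c_1,\alpha>0$, depending only on $\theta$, such that
$$|\bar g(1+it)|\le c_1m^{-\alpha}/s\qquad(t\in\mathbb R).$$

The three-lines theorem, followed by the limit to $F$, now gives $\frac12\le(c_1m^{-\alpha}/s)^s$. Equivalently,
$$\alpha\ln m\le(6\Gamma+6)\ln2+\ln\big(c_1(6\Gamma+6)\big).$$
This proves the claim for large $m$. Proposition 5.2 covers the finitely many remaining values. ∎

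Propositions 5.1 and 5.3, combined with Theorem 4.1, prove Theorem 1.1(c).

## 6 Discussion

We have determined the parallel entanglement cost of every gate of Ising type. When one of its angles is not a multiple of $\pi/4$, no sequential simulator attains this cost. For controlled-phase gates at such angles, no fixed batch size attains it either.

We have not determined the sequential cost itself. The program $E^\#$ ignores constraints coming from the Schmidt rank, and we do not expect it to be tight. For small $\theta$, there remains a factor of about two between $L(\theta)$ and the protocols of [CDKL01, Ber07].

Two further questions are natural. Our protocol uses the quasi-free structure in an essential way, so it does not give the parallel cost of a two-qubit gate such as $\sqrt{\mathrm{SWAP}}$. Our separation also uses a channel with inputs on both sides, and it does not settle the corresponding question for point-to-point channels.

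## A Auxiliary results

**Lemma A.1.** *Let $c=|\sin2\theta|$, $y_0=\sqrt{1-c}$ and $D(y)=\sqrt{(1+y^2)^2-c^2}$. Then*
$$C(\theta)=\int_0^1\operatorname{arsinh}\Big(\frac{cu^2}{2\sqrt{1-u^2}}\Big)\frac{du}{u^2}=-\ln\Big(1-\frac c2\Big)+\int_0^{y_0}\frac{2cy^2\,dy}{(1+y^2)D(y)}.$$
*In particular, $C(\pi/4)=\ln2$.*

*Proof.* Integration by parts shows that the last expression equals
$$\int_0^1\arcsin\frac{\min(c,1-y^2)}{1+y^2}\,dy.$$
All three expressions are continuous in $c$ and vanish at $c=0$. For $0<c<1$, their derivatives in $c$ are, respectively,
$$\int_0^{\pi/2}\frac{d\varphi}{2\sqrt{1+c\cos\varphi}},\qquad\int_0^1\frac{du}{\sqrt{4-4u^2+c^2u^4}},\qquad\int_0^{y_0}\frac{dy}{D(y)}.$$
The substitution $y=y_0\tan(\varphi/2)$ turns the third integral into the first. The substitution $u=2y/D(y)$ turns the second into the third, because
$$\frac{du}{dy}=\frac{2(1-c^2-y^4)}{D^3},\qquad\sqrt{4-4u^2+c^2u^4}=\frac{2(1-c^2-y^4)}{D^2}.\qquad∎$$

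*Proof of Lemma 3.3.* For $\theta=\pi/4$, take $a=1/\sqrt2$ and $b=-i/\sqrt2$. Assume from now on that $0<c<1$, and keep the notation of Lemma A.1.

*Construction.* Let $k^2=(1-c)/(1+c)$ and $k'^2=1-k^2$. In terms of the Jacobi elliptic function, put
$$x(t)=-\sqrt{1-c}\ \operatorname{sn}(\sqrt{1+c}\,t,k),\qquad\text{so that}\quad\dot x^2=(1-x^2)^2-c^2.$$
Let $t_0<t_1$ be the least positive numbers at which $\operatorname{sn}^2(\sqrt{1+c}\,t,k')$ equals $1/2$ and $(1+c)/2$, respectively. The function $\operatorname{sn}$ has order two. It satisfies $\operatorname{sn}(\mathbf K+iv,k)=1/\operatorname{dn}(v,k')$, where $\mathbf K$ is its quarter period. It follows that on the strip $|\operatorname{Im}t|<t_1$, the function $x$ is holomorphic and $x^2\ne1$.

On this strip we can therefore define holomorphic functions $\varphi$ and $G$ by
$$e^{\pm2i\varphi}=\frac{\pm ic-\dot x}{1-x^2},\quad\varphi(0)=\theta,\qquad G=\exp\Big(i\int_0^t\sin2\varphi\Big).$$
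Then $\sin2\varphi=c/(1-x^2)$, $\dot x=-(1-x^2)\cos2\varphi$ and $\dot\varphi=-x\sin2\varphi$. Define $p,q,\alpha,\beta$ by
$$p\pm q=Ge^{\pm i\varphi},\qquad\alpha\pm\beta=G^{-1}e^{\mp i\varphi}(1\pm x),$$
and set
$$a(z)=e^{ict}\alpha(t),\qquad b(z)=e^{ict}\beta(t),\qquad t=it_0z.$$

*Properties (i) and (ii).* For real $t$ we have $|x|<1$, $\varphi\in(0,\pi/2)$ and $|G|=1$. This proves (ii). The functions $x$, $\varphi$ and $|G|$ are periodic in the real direction, so $a$ and $b$ are bounded. Near $t=0$,
$$x=-t\cos2\theta+O(t^3),\qquad\varphi=\theta+O(t^2),\qquad e^{ict}/G=1+O(t^3).$$
This gives (i), with $\gamma=t_0\cos2\theta$.

*The point $z=1$.* For $t=i\sigma$ with $0\le\sigma\le t_0$, we have $x=-iy$, where $y$ increases from $0$ to $y_0$ and $dy/d\sigma=D(y)$. Along this segment $\varphi\in(0,\pi/4)$ and $\sin2\varphi=c/(1+y^2)$. At its endpoint, $\varphi=\pi/4-\arctan y_0$, which gives
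$$\alpha=G^{-1}\sqrt{1-c/2},\qquad\beta=-i\alpha,\qquad\alpha p>0,\qquad\beta q>0.$$
By Lemma A.1,
$$|a(1)|^2=|b(1)|^2=\Big(1-\frac c2\Big)\exp\Big(-\int_0^{y_0}\frac{2cy^2\,dy}{(1+y^2)D(y)}\Big)=e^{-C(\theta)}.$$

*Properties (iii) and (iv).* The definitions give $\alpha p+\beta q=1$ and $pq(\alpha^2-\beta^2)=ic/2$. Differentiating them gives
$$\dot p=2\alpha pq,\qquad\dot q=-2\beta pq,\qquad\dot\alpha=-q(\alpha^2-\beta^2),\qquad\dot\beta=-p(\alpha^2-\beta^2).$$
In the variables $\nu=\alpha p$ and $e^{i\psi}=\beta/\alpha$, we obtain $4\nu(1-\nu)\sin\psi=-c$ and
$$\dot\nu=2\nu(1-\nu)\cos\psi,\qquad\dot\psi=2(2\nu-1)\sin\psi,\qquad\frac{\dot\alpha}\alpha=-\frac{ic}{2\nu},\qquad\frac{\dot\beta}\beta=-\frac{ic}{2(1-\nu)}.$$

At $t=it_0$ we have $\nu\in(0,1)$ and $\psi=-\pi/2$. The first two equations form a real system. Hence, along the line $\operatorname{Im}t=t_0$, the variable $\psi$ stays real and $\nu$ stays in $(0,1)$. The last two equations then show that $|\alpha|$ and $|\beta|$ are constant on this line, which proves (iii).

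Up to a nonzero factor and an additive constant, $\Theta_\lambda'$ equals
$$\frac{1-\lambda}\nu+\frac\lambda{1-\nu}.$$
The function $\nu$ is periodic. At $it_0$ we have $4\nu(1-\nu)=c<1$, so $\dot\psi\ne0$ there. Thus $\sin\psi$, and hence $\nu$, is not constant. This proves (iv). ∎

*Proof of Lemma 3.1.* Put $h_i=\max_\rho H(M_i|D_i)$ and fix $\delta>0$. On a pure product input, the conditional entropies sum to the entanglement of the output, so $\sum_ih_i\ge0$.

By [CKR09] and Carathéodory's theorem, there is a mixture $\zeta_n$ of $\mathrm{poly}(n)$ states $\rho^{\otimes n}$ such that every permutation-invariant state is at most $\mathrm{poly}(n)\,\zeta_n$. Run $n$ copies of the protocol on a purification of $\zeta_n$. Before the $i$-th message, the state is pure on $M_i^nD_i^nO$, where $O$ comprises all other systems.

We use the following properties of the sandwiched conditional entropy $\widetilde H^\uparrow_\beta$, for $\beta\in(\frac12,1)$ [Tom16, Chs. 5–6]. It is additive, and by Dini's theorem it converges uniformly to the conditional entropy as $\beta\uparrow1$. By subadditivity of $X\mapsto\operatorname{tr}X^\beta$, its value on a mixture of $J$ states exceeds the largest individual value by at most $(\ln J)/(1-\beta)$. Thus $\widetilde H_\beta^\uparrow(M_i^n|D_i^n)\le n(h_i+\delta)$ for a suitable $\beta$ and all large $n$. Duality and the Rényi bound on the smooth min-entropy now give
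$$H_{\min}^\eta(M_i^n|O)\ge-n(h_i+2\delta),\qquad\eta=e^{-\Omega(n)}.$$

Choose integers $k,k'=O(n)$ with $(k-k')\ln2=n(h_i+3\delta)+O(1)$. The sender applies a unitary to $M_i^n$ and her halves of $k$ ebits, measures all but $k'$ qubits, and announces the outcome. By the decoupling theorem [DBWR14, Theorem 3.1], for some unitary the remaining qubits and the outcome are maximally mixed and independent of $O$, up to error
$$\exp\Big(-\tfrac12\big(H_{\min}^\eta(M_i^n|O)+(k-k')\ln2\big)\Big)+12\eta=e^{-\Omega(n)}.$$
By Uhlmann's theorem, the receiver can then recover $M_i^n$ together with the other halves of $k'$ ebits.

Doing this for every message gives an LOCC channel that starts with $O(n)$ ebits and returns all but $\big(n\sum_i(h_i+3\delta)+O(1)\big)/\ln2$ of them. Its infidelity on the purification of $\zeta_n$ is exponentially small.

For a channel with Kraus operators $V_j$, the infidelity with a target isometry $V$ on a purification of $\rho$ is
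$$\sum_j\min_{z\in\mathbb C}\operatorname{tr}\big[\rho\,(V_j-zV)^*(V_j-zV)\big].$$
This is concave, homogeneous and monotone in $\rho$. After conjugating our channel by a shared random permutation, its infidelity on any input is therefore at most $\mathrm{poly}(n)$ times the infidelity on $\zeta_n$. Its diamond-norm error is exponentially small.

Finally, process $n$ such blocks in turn, reusing the returned ebits. The total error still vanishes, and the $O(n)$ borrowed ebits are negligible against the $n^2$ gates. Other numbers of gates are padded to the next square. Letting $\delta\to0$ completes the proof. ∎
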